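# Counterfactual Protocol Evaluation without Calibration: Identification and Minimax Rates in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark records a few noisy measurements of a latent Gaussian trajectory and one aggregate target, such as the time spent above a threshold. We ask whether these data determine the predictive value of protocols that were never deployed, and how many units are needed. In continuous time the unknown is a whole covariance function, yet a fixed finite protocol can identify it. Under a crossing condition that three point measurements can satisfy, the only observationally equivalent models are measure-preserving time changes. Without that condition, five generic window averages identify every nondegenerate Lipschitz kernel among all continuous kernels. For occupation targets and $\alpha$-smooth trajectories satisfying a uniform crossing condition, the minimax error of protocol evaluation from $n$ units is $(\log n)^{-\alpha+o(1)}$, as is the minimax selection regret. The lower bound holds for every nonconstant aggregate target. Calibration data are therefore unnecessary for identification in these models, but doing without them makes the required sample size exponential.

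## 1 Introduction

Zhang (2026a) introduced counterfactual protocol evaluation. The task is to use data collected under one observation protocol to find the best predictive $R^2$ available under another. For linear targets on a finite grid, that paper exhibits covariance perturbations that preserve the benchmark law and change the value of an alternative. For nonlinear targets it gives a permutation example. It concludes that such failures call for different measurements, and studies dense calibration as a remedy.

The motivating targets, sleep-stage proportions and atrial-fibrillation burden, are occupation times of a continuous-time process. For them, the permutation example leaves two questions open. Which covariance functions produce the same benchmark law? If the value of an alternative is identified, how accurately can a finite benchmark estimate it?

A negative answer to the first question might be expected. Every unit is measured in the same way, the measurements have a finite-dimensional Gaussian law, and the target adds one number. Without the target, a covariance function cannot be estimated consistently from a fixed grid (Berger and Holzmann, 2024).

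We show that the target can supply all the missing information. Exponential reweighting of the measurements adds a deterministic function to the latent trajectory. When this function is steep, the occupation time fluctuates only through the positions of its threshold crossings. The target then acts as a linear measurement of the trajectory at the zeros of the added function. Changing the weights moves those zeros to times at which nobody was measured.

This mechanism gives the exact observational equivalence class (Theorem 4). A Fourier version gives complete identification from five windows (Theorem 5). Neither result restricts the kernel to a finite-dimensional, stationary or analytic family. We then prove upper and lower bounds with the same exponent for estimation and selection (Theorems 7 and 8). In effect, $n$ benchmark units resolve time to a scale of $1/\log n$.

Section 2 sets up the model, Section 3 treats identification, and Section 4 treats finite samples. Sections 5–7 contain related work, discussion and conclusions. Complete proofs are in the appendices.

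## 2 Problem Formulation and Protocol Value

### 2.1 Targets, Protocols and Values

Let $Z$ be a measurable centred Gaussian process on $[0,1]$ with continuous covariance $K$ and $K(t,t)=1$. We call such a $K$ a *kernel*. Write $\phi$ for the standard normal density. For a known nonconstant $g\in L^2(\phi)$, one benchmark unit consists of
$$
\Theta=\int_0^1 g\{Z(t)\}\,dt,\qquad Y_i=A_iZ+\varepsilon_i,\quad i=1,\dots,d.
$$
Here $A_iZ$ is the integral of $Z$ against a known probability measure, either a point mass or a window. The noise is independent of $Z$ and has law $\mathcal N(0,R)$, with $R$ known, diagonal and positive definite. The *measurement curve* is
$$
m(t)=\operatorname{Cov}\{Y,Z(t)\}\in[-1,1]^d .
$$
If action $i$ measures $Z(\tau_i)$, then $m(\tau_i)$ is the $i$th column of $\operatorname{Var}(Y)-R$. A tilde denotes the corresponding object under a second kernel $\tilde K$.

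The value of a protocol $B$ is $\mathcal I(B;K)=\operatorname{Var}\{\mathbb E(\Theta\mid Y_B)\}/\operatorname{Var}(\Theta)$. Let $C_g(r)$ be the covariance of $g$ applied to two standard normal variables with correlation $r$. It is a nonzero power series with nonnegative coefficients. With $k_B(t)=\operatorname{Cov}\{Y_B,Z(t)\}$, Zhang (2026b, Proposition 1) gives
$$
\mathcal I(B;K)=\frac{\iint C_g\{Q_B(s,t)\}\,ds\,dt}{\operatorname{Var}(\Theta)},\qquad
Q_B(s,t)=k_B(s)^\top\operatorname{Var}(Y_B)^{-1}k_B(t).\tag{1}
$$

### 2.2 Reweighting the Benchmark

Under the probability measure with density $e^{u\cdot Y}/\mathbb Ee^{u\cdot Y}$, the process $Z$ has mean $u\cdot m$ and covariance $K$. This is the Cameron–Martin formula. The benchmark law therefore determines, for every $u\in\mathbb R^d$, the law of
$$
\Theta_u=\int_0^1g\{Z(t)+u\cdot m(t)\}\,dt.
$$
We use only its mean and variance. With $G(x)=\int g(z+x)\phi(z)\,dz$, these are
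$$
\mathcal S(u)=\int_0^1G\{u\cdot m(t)\}\,dt,\qquad \mathcal V(u)=\operatorname{Var}(\Theta_u).
$$
For the occupation target $g_c(z)=\mathbf 1\{z>c\}$, the identity of Plackett (1954) gives
$$
\mathcal V(u)=\iint\!\int_0^{K(s,t)}\phi_r\{u\cdot m(s)-c,\;u\cdot m(t)-c\}\,dr\,ds\,dt,\tag{2}
$$
where
$$
\phi_r(x,y)=\frac1{2\pi\sqrt{1-r^2}}\exp\Big\{-\frac{(x+y)^2}{4(1+r)}-\frac{(x-y)^2}{4(1-r)}\Big\}.
$$

## 3 Identification from the Benchmark Alone

**Definition 1 (Saturating target).** A function $g$ is *saturating* if it has bounded variation and $g(z)=g_\pm+O(z^{-2})$ as $z\to\pm\infty$, with $g_+\ne g_-$.

Occupation above any threshold and the logistic aggregate are saturating.

### 3.1 The Observational Equivalence Class

**Definition 2 (Two-crossing property).** The curve $m$ is *two-crossing* if, for all distinct $s_1,s_2\in(0,1)$, some combination $v\cdot m$ is continuously differentiable, vanishes on $[0,1]$ exactly at $s_1$ and $s_2$, and has nonzero derivative at both.

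The property concerns only the covariances with the realised measurements. Adding actions preserves it.

**Proposition 3 (Two-crossing benchmarks).** *The curve $m$ is two-crossing in each of the following cases.*

1. *The kernel is squared-exponential and any three distinct times are measured.*
2. *The kernel is Ornstein–Uhlenbeck and the actions measure $Z(0)$, $Z(1)$ and $\int_0^1Z$.*
3. *The kernel is stationary and $C^4$, the support of its spectral measure contains an interval, and the measured times form a sufficiently dense finite set.*

*In each case the property persists under every change of kernel that moves $m$ by a sufficiently small amount in $C^2$.*

**Theorem 4 (Time changes are the only ambiguity).** *Let $g$ be saturating and let $m$ be two-crossing. A kernel $\tilde K$ gives the same law of $(Y,\Theta)$ as $K$ if and only if there is a Lebesgue-measure-preserving map $\psi:[0,1]\to[0,1]$ such that*
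$$
\tilde K(s,t)=K\{\psi(s),\psi(t)\}\ \text{ for all }s,t,\qquad A_i(Z\circ\psi)=A_iZ\ \text{ a.s. for all }i.\tag{3}
$$
*Suppose also that $\tilde m$ is two-crossing and that the benchmark measures three distinct times in $(0,1)$. Then equality of the laws implies $\tilde K=K$, so every protocol has the same value under both kernels.*

*Proof idea.* The mean $\mathcal S$ determines $m$ up to a time change. If $f=v\cdot m$ has simple zeros at $s_1,s_2$ and no others, then in $L^2$,
$$
\rho\,(\Theta_{\rho v}-\mathbb E\Theta_{\rho v})\longrightarrow(g_+-g_-)\Big\{\frac{Z(s_1)}{|f'(s_1)|}+\frac{Z(s_2)}{|f'(s_2)|}\Big\},\qquad\rho\to\infty.\tag{4}
$$
The variance of the limit reveals $K(s_1,s_2)$. See Appendix A.3. ∎

Relation (3) is the continuous-time form of the permutation in Zhang (2026a, Proposition 6), and Theorem 4 supplies its converse. Nontrivial time changes do exist. For example, $\psi$ may traverse an unmeasured interval forwards, backwards and forwards again at triple speed.

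### 3.2 Identification by Five Windows

Generic windows remove both the crossing condition and the remaining ambiguity. Let $U_{ij}$ be independent and uniform on $[-1,1]$, and let $A_i$ have density
$$
a_i(t)=\tfrac12+t+\sum_{j\ge1}8^{-j}U_{ij}\cos(\pi jt),\qquad i=1,\dots,5.\tag{5}
$$
Each $a_i$ is a positive, strictly increasing probability density. The windows are drawn once and used for every unit.

Call $K$ *nondegenerate* if $\iint K\,d\sigma\,d\sigma>0$ for every nonzero finite signed measure $\sigma$. Matérn kernels of order at least $1/2$, with or without a trait component, are Lipschitz and nondegenerate.

**Theorem 5 (Five windows identify the kernel).** *Let $g$ be saturating and let $K$ be Lipschitz and nondegenerate. For almost every draw of (5), no other continuous kernel gives the same law of $(Y,\Theta)$.*

*Proof idea.* The pair $(s_1,s_2)$ contributes to $\mathcal V$ only at frequencies in the plane spanned by $m(s_1)$ and $m(s_2)$. These planes sweep out a four-dimensional set. In $\mathbb R^5$, almost every point of that set determines its pair. See Appendix A.4. ∎

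The exceptional set of windows may depend on $K$, but not on the competing kernel.

## 4 Finite Benchmarks and Protocol Comparison

In this section the benchmark measures $d\ge3$ distinct times $\tau_1,\dots,\tau_d\in(0,1)$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. For an integer $\alpha\ge3$, let $\mathcal K_\alpha=\mathcal K_\alpha(M,\kappa)$ consist of the kernels satisfying three conditions.

- **(K1)** The map $t\mapsto Z(t)\in L^2$ is $C^\alpha$, with $\|Z^{(j)}(t)\|_2\le M$ for $j\le\alpha$.
- **(K2)** Some unit vector $v_0$ satisfies $v_0\cdot m(t)\ge\kappa$ for all $t$.
- **(K3)** For all distinct $s_1,s_2\in(0,1)$, some unit vector $v$ satisfies $v\cdot m(s_1)=v\cdot m(s_2)=0$ and $|v\cdot m(t)|\ge\kappa\langle t-s_1\rangle\langle t-s_2\rangle$ for all $t$.

Condition (K3) is a uniform two-crossing property that admits both periodic and nonperiodic trajectories. For suitable $M$ and $\kappa$, the class contains the $\alpha$-smooth kernels in cases 1 and 3 of Proposition 3, together with their small smooth perturbations.

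For $0<\eta\le1/4$, let $\Pi_\eta$ contain all point protocols whose times lie in $[\eta,1-\eta]$ and are at least $\eta$ apart, and whose noise variances are at least $\eta$.

### 4.1 Stability and Attainable Error

For $j=0,1,2$ and $z\in\mathbb C^d$, put $T_j(z)=\mathbb E(\Theta^je^{z\cdot Y})$. With $C_0=4(d+\|R\|)$, define
$$
\|F\|_*=\sup_ze^{-C_0|z|^2}|F(z)|,\qquad \mathsf d(K,\tilde K)=\max_{j\le2}\|T_j-\tilde T_j\|_* .
$$

**Theorem 6 (Logarithmic stability).** *Let $g=g_c$ for any $c\in\mathbb R$, and let $\epsilon>0$. There is a constant $C$ such that, if $K,\tilde K\in\mathcal K_\alpha$, $L\ge1$ and $\mathsf d(K,\tilde K)\le e^{-L}$, then*
$$
|K(s,t)-\tilde K(s,t)|\le\frac{C\,L^{-\alpha+\epsilon}}{|s-t|+L^{-1/2}}\qquad\text{whenever }|s-t|\le1-\eta .
$$

*Proof idea.* Reweighting directly controls only $|u|\lesssim\sqrt L$. Analytic continuation in a sector extends the control to $|u|=L^{1-\epsilon}$, so that crossings are located to nearly $1/L$. A moment argument recovers $m$. Positivity of $\phi_r$ then forces $K-\tilde K$ to be small somewhere in every small off-diagonal box. Mixed smoothness completes the bound. See Appendix B. ∎

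Let $\hat T_j$ be the empirical version of $T_j$ from $n$ independent units. From a countable $\mathsf d$-dense subset of $\mathcal K_\alpha$, choose $\hat K$ to minimise $\max_j\|T_j-\hat T_j\|_*$ to within $1/n$.

**Theorem 7 (Uniform value error).** *Let $g=g_c$ for any $c\in\mathbb R$. For every $\epsilon>0$ there is a constant $C$ such that, for $n\ge2$,*
$$
\sup_{K\in\mathcal K_\alpha}\mathbb E_K\sup_{B\in\Pi_\eta}|\mathcal I(B;\hat K)-\mathcal I(B;K)|\le C(\log n)^{-\alpha+\epsilon}.
$$
*Maximising $\mathcal I(\cdot\,;\hat K)$ over any finite subfamily of $\Pi_\eta$ has expected regret at most twice this bound.*

### 4.2 The Matching Lower Bound

**Theorem 8 (Limit of benchmark resolution).** *Let $M$ be sufficiently large and $\kappa$ sufficiently small, depending only on $\alpha$ and the measured times. Let $g\in L^2(\phi)$ be nonconstant. Let $B$ and $B'$ each measure one time, $b$ and $b'$ respectively, with the same positive noise variance. Assume that $b,b'\in(0,1)$ are distinct and are not benchmark times. Then, for some $c_0>0$ and all large $n$,*
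$$
\inf_{\hat I}\sup_{K\in\mathcal K_\alpha}\mathbb E_K|\hat I-\mathcal I(B;K)|\ge c_0(\log n)^{-\alpha}.
$$
*Every rule for choosing between $B$ and $B'$ has worst-case expected regret at least $c_0(\log n)^{-\alpha}$.*

*Proof idea.* Add a ripple of period $1/N$ and amplitude $N^{-\alpha}$ to a rotation-invariant process. Shifting the ripple changes the two values by order $N^{-\alpha}$. It changes the benchmark law only through high Fourier coefficients of an analytic likelihood, and these are exponentially small in $N$. See Appendix C. ∎

Together, the theorems give the minimax rate $(\log n)^{-\alpha+o(1)}$ for occupation targets. Equivalently, the number of benchmark units needed for accuracy $\varepsilon$ is
$$
\boxed{\,n=\exp\{\varepsilon^{-1/\alpha+o(1)}\}.\,}
$$
For the mean target, the two kernels in the lower bound have exactly the same benchmark law. Its minimax error over the same class therefore does not tend to zero.

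## 5 Related Work

### 5.1 Protocol Evaluation and Functional Data

The closest work is Zhang (2026a), from which we take the problem, the permutation construction and the passage from uniform error to regret. Its positive identification results use linear targets or additional observations, and its rates concern calibration on a fixed grid.

Sparse functional data analysis recovers a covariance by pooling times that vary between units (Yao, Müller and Wang, 2005). Shirota (2026) obtains identification criteria and minimax rates for nonlinear latent features, also with random visit times. On a common grid, Berger and Holzmann (2024) establish a discretisation error that additional units cannot remove. Descary and Panaretos (2019) extend a covariance from an observed band under analyticity and rank conditions. Grünbaum (1972) studies an inverse problem for nonlinear transformations of a Gaussian process. In our setting the design is fixed and finite, and the transformed process is seen only through one integral.

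### 5.2 Random Coefficients and Generic Measurements

For an occupation target, $\mathcal S$ has the form of a choice probability in a random-coefficient binary model. Recovering the distribution of $m(t)$ is therefore related to Ichimura and Thompson (1998) and Gautier and Kitamura (2013). Gaillac and Gautier (2021) treat identification when regressors have limited variation. That literature concerns a mixing distribution, which is only our first step. The kernel $K$ describes dependence between the components being mixed.

The use of extreme reweighting follows the idea of identification at infinity (Chamberlain, 1986). The covering argument behind Theorem 5 is standard in embedding theory (Sauer, Yorke and Casdagli, 1991; Barański, Gutman and Śpiewak, 2020). Appendix B uses the classical two-constants theorem and the Blaschke-product method of Müntz approximation.

## 6 Discussion

For a nonlinear target, more units under the realised protocol can reveal dependence between unmeasured times. They do so very slowly. The minimax exponent is the one associated with a grid of about $\log n$ points, whereas dense calibration has a square-root rate (Zhang, 2026a, Theorem 11). The case for a calibration subset thus holds even when the benchmark identifies the entire kernel.

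The results have limits. They rely on Gaussianity far into the tails and on a known target function. The upper bound covers occupation targets with $\alpha\ge3$, leaves a factor $(\log n)^{o(1)}$ undetermined, and makes no claim of computational efficiency. The least favourable kernels are periodic, and we have not determined whether excluding them improves the rate. We also do not know whether the counts of three and five measurements can be reduced.

## 7 Conclusion

A fixed finite protocol and one saturating aggregate can determine a continuous-time covariance function, and with it the value of every alternative protocol. Over smooth two-crossing models with an occupation target, estimation and selection have minimax rate $(\log n)^{-\alpha+o(1)}$. For these models the obstacle to counterfactual evaluation is the required sample size.

## Appendix A. Proofs for Identification

### A.1 Two-Crossing Benchmarks

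Suppose that $y=Wm$ is a $C^2$ curve in $\mathbb R^3$ and that no nontrivial combination of its coordinates has three zeros, counted with multiplicity. With square brackets denoting divided differences,
$$
\mathcal D(s_1,s_2,t)=\det\{y(s_1),\,y[s_1,s_2],\,y[s_1,s_2,t]\}
$$
is continuous and nonzero on $[0,1]^3$. The vector $v=W^\top\{y(s_1)\times y[s_1,s_2]\}$ is bounded, and Newton's interpolation formula gives
$$
v\cdot m(t)=\mathcal D(s_1,s_2,t)(t-s_1)(t-s_2).\tag{6}
$$
This proves the two-crossing property and (K3). A positive lower bound on $|\mathcal D|$ survives small $C^2$ perturbations.

In cases 1 and 2 of Proposition 3, the coordinates of $m$ span a positive function times three distinct real exponentials. A nontrivial combination has at most two zeros.

In case 3, suppose that a continuous linear functional $T$ on $C^2[0,1]$ annihilates every $K(\tau,\cdot)$ with $\tau\in(0,1)$. Applying $T$ in both variables gives $\int|\hat T|^2dF=0$, where $F$ is the spectral measure. The Fourier transform $\hat T$ is entire and vanishes on an interval, so $T=0$. Finite combinations of the functions $K(\tau,\cdot)$ therefore approximate $(1,t,t^2)$ in $C^2$. Since $\tau\mapsto K(\tau,\cdot)$ is continuous into $C^2$, any sufficiently dense set of times will do. ∎

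### A.2 Recovering the Measurement Curve

A two-crossing curve never vanishes. Moreover, $m(s)$ and $m(t)$ are not proportional when $s\in(0,1)$ and $t\ne s$, as one sees by choosing $s_1=s$ and $s_2\ne t$. Such a curve satisfies the hypothesis of the next lemma with $E=(0,1)$.

**Lemma 9.** *Let $g$ be saturating and let $m,\tilde m$ be continuous curves with $\mathcal S=\tilde{\mathcal S}$. Suppose that $m$ is injective on a $\sigma$-compact set $E$ of full measure and that $m(E)\cap-m(E)=\varnothing$. Then $\tilde m=m\circ\psi$ almost everywhere for some measure-preserving $\psi$. If both curves are two-crossing and agree at three interior times, then $\tilde m=m$.*

*Proof.* Let $\mu,\tilde\mu$ be the images of Lebesgue measure under $m,\tilde m$, and put $\nu=\mu-\tilde\mu$. The function $G_o(x)=G(x)-G(-x)$ is bounded, is $O(x)$ at zero, and is not identically zero. By assumption, $\int G_o(\rho\,v\cdot x)\,d\nu=0$ for all $\rho$ and $v$. For $0<\operatorname{Re}z<1$, Fubini's theorem gives
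$$
\int_0^\infty G_o(\rho)\rho^{-z-1}d\rho\;\cdot\int\operatorname{sgn}(v\cdot x)|v\cdot x|^z\,d\nu(x)=0 .
$$
The first factor is analytic and, by uniqueness of Mellin transforms, not identically zero. The second therefore vanishes throughout $\operatorname{Re}z>0$. All odd moments of the compactly supported measure $\nu$ vanish, so $\nu$ is symmetric.

Now $\nu\{m(E)\}=1-\tilde\mu\{m(E)\}\ge0$, whereas $\nu=-\tilde\mu\le0$ on $-m(E)$. By symmetry, $\tilde\mu$ is carried by $m(E)$. Hence $\nu$ is symmetric and carried by $m(E)$, so $\nu=0$. Take $\psi=(m|_E)^{-1}\circ\tilde m$.

For the last claim, both curves have image $\operatorname{supp}\mu$. Each is injective except that its endpoints may coincide, so they are both arcs or both loops. Thus $m^{-1}\circ\tilde m$ is a measure-preserving homeomorphism of the interval or the circle. It is an isometry with three fixed points, hence the identity. ∎

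### A.3 Proof of Theorem 4

If (3) holds, then $Z\circ\psi$ has kernel $\tilde K$ and produces the same measurements and target as $Z$. Conversely, suppose that the laws agree, and take $\psi$ from Lemma 9.

**Step 1: the limit (4) for an arbitrary competitor.** Put $X_t(y)=g\{\tilde Z(t)+y\}-G(y)$. Saturation gives
$$
\|X_t(y)\|_2\le C(1+|y|)^{-2},\qquad\int_{\mathbb R}X_t(y)\,dy=(g_+-g_-)\tilde Z(t).
$$
The map $(t,y)\mapsto X_t(y)$ is continuous into $L^2$. This is clear for continuous bounded $g$, and follows in general by $L^2$ approximation. Hence $t\mapsto X_t$ is continuous into the Banach space of continuous $L^2$-valued functions with norm $\sup_y(1+|y|)^{3/2}\|X(y)\|_2$.

Regard $t$ as uniform on $[0,1]$. Let $\bar X_s$ and $\zeta(s)$ be the conditional Bochner expectations, over $t$, of $X_t$ and $\tilde Z(t)$ given $\psi(t)=s$. For $f=v\cdot m$,
$$
\tilde\Theta_{\rho v}-\mathbb E\tilde\Theta_{\rho v}=\int_0^1\bar X_s\{\rho f(s)\}\,ds.
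$$
Let $s_1\ne s_2$ be interior Lebesgue points of $\bar X$ and $\zeta$, and choose $v$ as in Definition 2. Then
$$
\rho\{1+\rho|f(s)|\}^{-3/2}\le C\sum_i\rho(1+\rho|s-s_i|)^{-3/2}.
$$
Each term on the right is a dilate of an integrable, symmetric decreasing function. After multiplication by $\rho$, we may therefore discard the integral away from $s_1,s_2$ and replace $\bar X_s$ by $\bar X_{s_i}$ near $s_i$, with error $o(1)$. Substituting $y=\rho f(s)$ gives
$$
\rho(\tilde\Theta_{\rho v}-\mathbb E\tilde\Theta_{\rho v})\to(g_+-g_-)\sum_i\frac{\zeta(s_i)}{|f'(s_i)|}\quad\text{in }L^2 .
$$
The same argument with $Z$ and the identity map proves (4).

**Step 2: comparing variances.** Since $\mathcal V=\tilde{\mathcal V}$, there are positive weights with $w_1+w_2=1$ such that
$$
\|w_1\zeta(s_1)+w_2\zeta(s_2)\|_2=\|w_1Z(s_1)+w_2Z(s_2)\|_2.\tag{7}
$$
Because $s_1$ is a Lebesgue point, we can let $s_2\to s_1$ through Lebesgue points along which $\zeta(s_2)\to\zeta(s_1)$. This gives $\|\zeta(s_1)\|_2=1$. Consequently,
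$$
\int\|\tilde Z(t)-\zeta\{\psi(t)\}\|_2^2\,dt=1-\int\|\zeta(s)\|_2^2\,ds=0.
$$
Expanding (7) gives $\mathbb E\,\zeta(s_1)\zeta(s_2)=K(s_1,s_2)$. Thus
$$
\tilde K(s,t)=K\{\psi(s),\psi(t)\}\quad\text{for almost every }(s,t).\tag{8}
$$

**Step 3: from (8) to (3).** By (8), the map $\int\varphi\tilde Z\mapsto\int\varphi\,(Z\circ\psi)$, for bounded measurable $\varphi$, extends to an isometry on the closed span of $\tilde Z$. Use it to realise $\tilde Z$ in the span of $Z$. Then $\tilde Z(t)=Z\{\psi(t)\}$ for almost every $t$.

The set $\{Z(s):s\in[0,1]\}$ is compact in $L^2$, and $\tilde Z$ is continuous in $L^2$. We can therefore redefine $\psi$ on a null set so that the equality holds everywhere.

Finally, $\tilde m=m\circ\psi$ says that $A_i\tilde Z-A_iZ$ is orthogonal to $Z\{\psi(t)\}$ for almost every $t$. It is therefore orthogonal to the span of $Z$, to which it belongs, and so vanishes. This proves (3).

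Under the additional hypotheses, $m(\tau_i)=\tilde m(\tau_i)$ at the three measured times. Lemma 9 gives $\tilde m=m$. Hence $\psi$ is the identity almost everywhere, and $\tilde K=K$. ∎

### A.4 Proof of Theorem 5

**Almost-everywhere injectivity.** For $\omega=(s_1,s_2,\xi_1,\xi_2)\in[0,1]^2\times\mathbb R^2$, put $F_\omega=\sum_i\xi_iK(s_i,\cdot)$. Applying the five windows gives $AF_\omega=\sum_i\xi_im(s_i)$.

Fix $\omega$. The set of $\omega'$ for which $F_{\omega'}-F_\omega$ is nonconstant is a countable union of compact sets, on each of which one fixed cosine coefficient is bounded away from zero. On such a set, $A(F_{\omega'}-F_\omega)$ has a uniformly bounded density in $\mathbb R^5$. It is also Lipschitz in $\omega'$ with a deterministic constant. An $\epsilon$-net shows that it vanishes somewhere with probability $O(\epsilon^{-4}\epsilon^5)$, hence with probability zero. No window annihilates a nonzero constant. Thus, almost surely,
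$$
AF_{\omega'}=AF_\omega\ \Longrightarrow\ F_{\omega'}=F_\omega .
$$
By Fubini's theorem, for almost every draw this holds for almost every $\omega$. It also holds for $\omega=(s,s,1,0)$ with almost every $s$. Nondegeneracy now has two consequences. First, $m$ satisfies the hypothesis of Lemma 9. Second, $\omega\mapsto AF_\omega$ is injective on a set of full measure, up to exchange of the indices 1 and 2.

**Fourier inversion.** Suppose that $\tilde K$ gives the same law, and take $\psi$ from Lemma 9. Put $\gamma(\xi)=\int e^{-i\xi x}dg(x)$. This function is bounded and continuous, and $\gamma(0)\ne0$. Writing $g$ as a signed mixture of thresholds and using Plackett's identity gives
$$
\mathcal V(u)=\frac1{4\pi^2}\int e^{iu\cdot AF_\omega}\,\gamma(\xi_1)\gamma(\xi_2)\,e^{-(\xi_1^2+\xi_2^2)/2}\int_0^{K(s_1,s_2)}e^{-r\xi_1\xi_2}dr\,d\omega .
$$
The integral converges absolutely because $\int_{-1}^1(1-r^2)^{-1/2}dr<\infty$. The same formula holds for $\tilde{\mathcal V}$, with the upper limit replaced by $\tilde K(t_1,t_2)$ and the inner integral averaged conditionally on $\psi(t_i)=s_i$.

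Both densities are symmetric in the two indices. Uniqueness of Fourier transforms and almost-everywhere injectivity show that they agree almost everywhere. Hence, for almost every $(s_1,s_2)$, the conditional Laplace transform of $\tilde K(t_1,t_2)$ equals $x\mapsto e^{-xK(s_1,s_2)}$ near zero. The conditional law is a point mass. This proves (8), and Step 3 of Appendix A.3 gives (3).

**Removing the time change.** By (3) and nondegeneracy, $\psi$ maps the measure $a_1(t)\,dt$ to itself. Hence $\int(a_1\circ\psi)a_1=\int a_1^2=\int(a_1\circ\psi)^2$, so $a_1\circ\psi=a_1$ almost everywhere. Since $a_1$ is strictly increasing, $\psi$ is the identity almost everywhere, and $\tilde K=K$. ∎

## Appendix B. Proofs for the Upper Bound

Fix $0<\epsilon<1/4$. Let $K,\tilde K\in\mathcal K_\alpha$ satisfy $\mathsf d(K,\tilde K)\le e^{-L}$. We may assume that $L$ is large. Put
$$
h=L^{-(1-\epsilon)},\qquad\ell=\log(1/h),\qquad D=K-\tilde K .
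$$
A quantity is *negligible* if it is $O(h^p)$ for every $p$. The notation $\tilde O$ suppresses powers of $\ell$. All bounds are uniform over the class.

Condition (K3), with $s_1=s$ and $\langle t-s_2\rangle\ge1/4$, gives the first inequality below. The others follow from (K1), (K2) and $|m(s)\pm m(t)|^2\le2d\{1\pm K(s,t)\}$:
$$
|m(s)-m(t)|\ge\tfrac\kappa4\langle s-t\rangle,\qquad
\frac{\langle s-t\rangle^2}C\le1-K(s,t)\le C(s-t)^2,\qquad1+K(s,t)\ge\frac1C.\tag{9}
$$
Also, $|\partial_s^i\partial_t^jD|\le2M^2$ for $i,j\le\alpha$.

We have $T_0(z)=\exp\{z^\top\operatorname{Var}(Y)z/2\}$, $\mathcal S=T_1/T_0$ and $\mathcal V=T_2/T_0-\mathcal S^2$. These functions are entire, and
$$
|(\mathcal S-\tilde{\mathcal S})(z)|+|(\mathcal V-\tilde{\mathcal V})(z)|\le Ce^{-L+C|z|^2},\qquad|m(\tau_i)-\tilde m(\tau_i)|\le Ce^{-L}.\tag{10}
$$
The second bound is Cauchy's estimate for the second derivatives of $T_0-\tilde T_0$.

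Finally,
$$
\|m-\tilde m\|_\infty\to0\quad\text{uniformly as }L\to\infty.\tag{11}
$$
Otherwise, Arzelà–Ascoli would give distinct $C^2$ limit curves satisfying (K3), with the same $\mathcal S$ and the same values at the $\tau_i$. This contradicts Lemma 9.

### B.1 Extending the Range of Reweighting

**Lemma 10.** *For unit vectors $v$, the difference $\mathcal V(v/h)-\tilde{\mathcal V}(v/h)$ is negligible.*

*Proof.* Let $\gamma=2+\epsilon$ and consider the sector $|\arg\rho|\le\pi/(2\gamma)$. At $u=\rho v$, the exponent in (2) has the form
$$
-\tfrac12(\rho^2|x|^2-2\rho\,x\cdot y+|y|^2),
$$
with $x,y\in\mathbb R^2$ and $|y|^2=2c^2/(1+r)\le C$. Since $\operatorname{Re}\rho^2\ge|\rho|^2\cos(\pi/\gamma)$, its real part is bounded above. Thus (2) continues analytically to the sector and is bounded there.

As a function of $z=\rho^\gamma$, the difference $(\mathcal V-\tilde{\mathcal V})(\rho v)$ is therefore bounded and analytic in the right half-plane. By (10), it is at most $e^{-L/2}$ on the boundary segment $|z|\le(L/C)^{\gamma/2}$. The harmonic measure of that segment at $z=h^{-\gamma}$ is
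$$
\tfrac2\pi\arctan\{(L/C)^{\gamma/2}h^\gamma\}\ge L^{-\gamma(1/2-\epsilon)}/C'\ge L^{\epsilon-1}/C'.
$$
Subharmonicity of the logarithm of the modulus bounds the difference by $C\exp(-L^\epsilon/C)$. ∎

### B.2 Error in the Measurement Curve

Call $\varphi:\mathbb R^d\to\mathbb R$ *admissible* if its derivatives of each order $j\ge0$ are bounded by $C_jh^{-j}$.

**Lemma 11.** *For admissible $\varphi$, the integral $\int_0^1\{\varphi(m)-\varphi(\tilde m)\}\,dt$ is negligible.*

*Proof.* Let $\nu$ be as in Lemma 9. Choose $\theta>0$ so small that $k=\lfloor L^{1-\theta}\rfloor$ and $k_1=k^{1-\theta}$ satisfy $hk_1\ge L^\theta$. For $|v|=d^{-1/2}$, the function
$$
\Lambda(z)=\int\operatorname{sgn}(v\cdot x)|v\cdot x|^z\,d\nu(x)
$$
is analytic and bounded by 2 in the right half-plane.

*Most odd moments.* We have $G^{(j)}(0)=\phi(c)H_{j-1}(c)$, where $H_j$ is the probabilists' Hermite polynomial. Call an odd $j$ *good* if $|H_{j-1}(c)|\ge1$. By (10) and Cauchy's estimate, $|\Lambda(j)|\le Cj!\,e^{-L}$ for good $j$. The classical asymptotic formula (Szegő, 1975, §8.22) is
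$$
H_{2i}(c)=(-1)^i(2i-1)!!\,e^{c^2/4}\{\cos(c\sqrt{2i+1/2})+o(1)\}.
$$
For $c\ne0$, the argument of the cosine is equidistributed modulo $\pi$. For $c=0$, the cosine equals one. In either case, good indices have density one among the odd integers.

*All odd moments.* Fix an odd $j\le k$, and let $\mathcal G$ be the set of good indices in $(j,k]$. Then
$$
2\sum_{i\in\mathcal G}\frac1i\ge\log(k_1/j)-C.
$$
Put $\mathcal B(z)=\prod_{i\in\mathcal G}(i-z)/(i+z)$, and let $\mathcal B_i$ omit the factor with index $i$. Since $|\mathcal B_i(i)|\ge k^{-k}$, the interpolant
$$
P(z)=\sum_{i\in\mathcal G}\Lambda(i)\mathcal B_i(z)/\mathcal B_i(i)
$$
is bounded in the half-plane by $Ck^{2k+1}e^{-L}\le k^{-k}$. The function $\Lambda-P$ vanishes on $\mathcal G$, so the maximum principle gives $|\Lambda-P|\le3|\mathcal B|$. Using $(i-j)/(i+j)\le e^{-2j/i}$, we obtain
$$
|\Lambda(j)|\le(Cj/k_1)^j.
$$
This inequality is trivial for $j>k$, so it holds for every odd $j$.

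*Test functions.* By polarisation, $|\int(\xi\cdot x)^jd\nu|\le(Cj|\xi|/k_1)^j$ for odd $j$ and complex $\xi$. Summing the sine series shows that $\int\sin(\xi\cdot x)\,d\nu$ is bounded on a complex ball of radius $2k_1/C$. For each fixed integer $p\ge1$, Cauchy's estimate gives
$$
\Big|\int(v_0\cdot x)^{2p}\sin(\xi\cdot x)\,d\nu\Big|\le C_pk_1^{-2p},\qquad|\xi|\le k_1/C .
$$
By (K2) and (11), $\nu$ is supported in $\{v_0\cdot x\ge\kappa/2\}$. Using a fixed cutoff and odd reflection, we can write $\varphi=(v_0\cdot x)^{2p}\varphi_1$ on that support, with $\varphi_1$ odd, admissible and supported in a fixed ball.

The sine transform of $\varphi_1$ is $O\{(1+h|\xi|)^{-q}\}$ for every $q$. Frequencies $|\xi|\le k_1/C$ contribute $O(h^{-d}k_1^{-2p})$ to $\int\varphi\,d\nu$. The remaining frequencies contribute a negligible amount because $hk_1\ge L^\theta$. Since $p$ is arbitrary, the lemma follows. ∎

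**Lemma 12.** *For large $L$, $\|m-\tilde m\|_\infty\le h^\alpha$ and $\|m'-\tilde m'\|_\infty\le Ch^{\alpha-1}$.*

*Proof.* Put $\Delta=\tilde m-m$ and $\bar\Delta=\|\Delta\|_\infty$. The Landau–Kolmogorov inequality gives $\|\Delta'\|_\infty\le C\bar\Delta^{1-1/\alpha}$, so it suffices to prove the first claim.

Suppose that $\bar\Delta>h^\alpha$. Fix a small $\theta>0$ and set $\sigma=\theta\bar\Delta^{1/\alpha}\ge\theta h$. Below, $C$ does not depend on $\theta$, and $o(\cdot)$ refers to $L\to\infty$ with $\theta$ fixed. By (11), $\sigma\to0$ and $\bar\Delta=o(\sigma)$.

Write $\Delta=\lambda m'+\Delta^\perp$ with $\Delta^\perp\perp m'$. By (9), $|m'|\ge\kappa/4$. Each of $\Delta$, $\lambda$ and $\Delta^\perp$ varies by at most $C\theta\bar\Delta$ on intervals of length $O(\sigma)$. It is therefore enough to bound them at points $t_0\in[20\sigma/\kappa,\,1-20\sigma/\kappa]$.

We use two test functions whose derivatives of order $j$ are $O(\sigma^{-j})$. By (9), each is constant on the segment from $m(t)$ to $\tilde m(t)$ unless $t$ is within $8\sigma/\kappa$ of $t_0$ or $\tau_1$. Lemma 11 and Taylor's theorem then give
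$$
\int\nabla\varphi(m)\cdot\Delta\,dt=O(\bar\Delta^2/\sigma)+o(h^\alpha)=o(\bar\Delta).\tag{12}
$$

*Normal component.* Let $\chi\ge0$ be a smooth function supported in the unit ball and equal to one near zero. For a unit vector $v\perp m'(t_0)$, take
$$
\varphi(x)=\sigma^{-1}v\cdot\{x-m(t_0)\}\;\chi[\{x-m(t_0)\}/\sigma].
$$
Near $t_0$ we have $v\cdot\{m(t)-m(t_0)\}=O(\sigma^2)$, so $\nabla\varphi(m)=\sigma^{-1}\chi v+O(1)$. The weight $\sigma^{-1}\chi$ has integral of order one along the curve. Thus (12) gives $|\Delta^\perp|\le C\theta\bar\Delta+o(\bar\Delta)$, first at $t_0$ and hence everywhere.

*Tangential component.* Let $I$ be the interval between $\tau_1$ and $t_0$. Take $\varphi$ to be the indicator of the $\sigma$-neighbourhood of $m(I)$, mollified with radius $\sigma/2$. Then $\varphi\circ m$ rises from 0 to 1 near one end of $I$ and falls to 0 near the other. Also $\int|\nabla\varphi(m)|\,dt\le C$. The left side of (12) is therefore
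$$
\int\lambda\,(\varphi\circ m)'\,dt+\int\nabla\varphi(m)\cdot\Delta^\perp dt=\pm\{\lambda(t_0)-\lambda(\tau_1)\}+O(\theta\bar\Delta)+o(\bar\Delta).
$$
By (10), $\lambda(\tau_1)$ is negligible.

Combining the two components gives $\bar\Delta\le C\theta\bar\Delta+o(\bar\Delta)$. This is impossible when $C\theta<1/2$ and $L$ is large. ∎

### B.3 A Small Error in Every Box

**Lemma 13.** *Let $\delta=|s_1-s_2|\in[h^{1/2-\epsilon},\,1-\eta/2]$ and $w=h/\delta$. Suppose that the intervals $I_i=[s_i-\ell^2w,\;s_i+\ell^2w]$ lie in $(0,1)$. Then*
$$
\min_{I_1\times I_2}|D|=\tilde O(h^\alpha/\delta).
$$

*Proof.* Note that $w\ge h$ and $w/\delta=w^2/h\le h^{2\epsilon}$. Take $v$ from (K3), and put
$$
f=v\cdot m/h-c,\qquad\tilde f=v\cdot\tilde m/h-c,\qquad f_\theta=\tilde f+\theta(f-\tilde f),\quad0\le\theta\le1 .
$$
The first three derivatives of $f$ are $O(1/h)$. Condition (K3) and Rolle's theorem give $|f'(s_i)|\asymp1/w$. Together with Lemma 12 and (K3), this yields
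$$
\|f-\tilde f\|_\infty\le h^{\alpha-1},\qquad|f_\theta'|\asymp1/w\ \text{on }I_1\cup I_2,\qquad|f_\theta|\ge\ell^2/C\ \text{elsewhere}.\tag{13}
$$
Let $J(K,f)$ be the variance of $\operatorname{Leb}\{t:Z(t)+f(t)>0\}$. By Lemma 10, $J(K,f)-J(\tilde K,\tilde f)$ is negligible. We change the kernel and the shift separately.

**Step 1: changing the kernel.** By Plackett's identity,
$$
J(K,f)-J(\tilde K,f)=\iint\!\int_{\tilde K(s,t)}^{K(s,t)}\phi_r\{f(s),f(t)\}\,dr\,ds\,dt .
$$
Since $\phi_r(x,y)\le(1-r^2)^{-1/2}e^{-\max(x^2,y^2)/2}$, the region where $s$ or $t$ lies outside $I_1\cup I_2$ is negligible. On $I_i\times I_i$, equations (9) and (13) give $\{f(s)-f(t)\}^2/(1-r)\ge1/(Cw^2)$. These blocks are also negligible.

If $D$ vanishes somewhere on $I_1\times I_2$, the lemma holds. Otherwise $D$ has one sign there. On this block, $1-r\asymp\delta^2$ and $1+r\ge1/C$. Hence $\phi_r\{f(s),f(t)\}\ge1/(C\delta)$ on the set where $|f(s)|\le1$ and $|f(s)-f(t)|\le\delta$. That set has area of order $w^2\delta$. Thus, up to a negligible term,
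$$
|J(K,f)-J(\tilde K,f)|\ge C^{-1}w^2\min_{I_1\times I_2}|D|.\tag{14}
$$

**Step 2: differentiating in the shift.** Put $O_\theta=\operatorname{Leb}\{\tilde Z+f_\theta>0\}$. By (9), $|\tilde K|<1$ almost everywhere. Differentiating the bivariate normal probabilities gives
$$
\partial_\theta J(\tilde K,f_\theta)=2\int(f-\tilde f)(s)\,\phi\{f_\theta(s)\}\,\Gamma_\theta(s)\,ds,\tag{15}
$$
where $\Gamma_\theta(s)=\mathbb E\{O_\theta\mid\tilde Z(s)=-f_\theta(s)\}-\mathbb EO_\theta$. Only points $s\in I_1\cup I_2$ with $|f_\theta(s)|\le\ell$ contribute non-negligibly.

Conditionally on $\tilde Z(s)=-x$, the process has the law of
$$
\tilde Z-\tilde K(s,\cdot)\{\tilde Z(s)+x\}.\tag{16}
$$
By (K1), $\tilde Z$ is a Gaussian element of the Sobolev space $H^2\subset C^1$ with bounded second moment. Gaussian concentration shows that its $C^1$ norm is at most $C\ell$ outside an event of negligible probability. The same holds for (16) when $|x|\le\ell$.

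On this event, (13) implies that $\tilde Z+f_\theta$ has exactly one zero $s_i+wy_i$ in each $I_i$ and no others. Thus $O_\theta=\text{const}+w(\pm y_1\pm y_2)$, with a fixed constant and fixed signs.

Let $q_i(y)$ be the quadratic Taylor polynomial of $f(s_i+wy)$ at zero. Cut off its quadratic term smoothly between $|y|=\ell^2$ and $|y|=2\ell^2$. The quadratic coefficient is $O(h^{2\epsilon})$, so $|q_i'|\asymp1$ on $\mathbb R$, and each positive-order derivative of $q_i^{-1}$ is bounded. Since $w^3/h\le w$ and $h^{\alpha-1}\le w$,
$$
q_i(y_i)=-\tilde Z(s_i)+\tilde O(w).
$$
Consequently,
$$
O_\theta=\text{const}+wP+\tilde O(w^2),\qquad P=\sum_i\pm q_i^{-1}\{-\tilde Z(s_i)\}.
$$
Because $P$ is Lipschitz in $\tilde Z(s_1),\tilde Z(s_2)$, the exceptional events contribute negligibly to expectations.

Define $b_i(x)=\mathbb E\{P\mid\tilde Z(s_i)=-x\}-\mathbb EP$. For $s\in I_i$ and $|x|\le\ell$, replacing $s$ by $s_i$ in (16) changes its values at $s_1,s_2$ by $\tilde O(w)$ in $L^1$. On the contributing part of $I_i$ we therefore have
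$$
\Gamma_\theta(s)=w\,b_i\{f_\theta(s)\}+\tilde O(w^2).
$$

**Step 3: cancelling the leading term.** Each positive-order derivative of $b_i$ is bounded, and $\int b_i\phi=0$. Hence $\Psi_i(x)=\int_{-\infty}^xb_i\phi$ has bounded derivatives of every order and Gaussian decay in both directions. Integrating (15) over $\theta$ gives
$$
J(\tilde K,f)-J(\tilde K,\tilde f)=2w\sum_i\int_{I_i}\{\Psi_i(f)-\Psi_i(\tilde f)\}\,ds+\tilde O(h^{\alpha-1}w^3).
$$
Apply Lemma 11 to the admissible function
$$
\varphi(x)=\Psi_i(v\cdot x/h-c)\;\chi[\{x-m(s_i)\}/\sqrt h\,].
$$
Along either curve, the cutoff equals one on $I_i$ because $\ell^2w=o(\sqrt h)$. It vanishes on the other interval by (9). Outside both intervals the first factor is negligible. Each integral over $I_i$ is therefore negligible.

It follows that $J(K,f)-J(\tilde K,f)=\tilde O(h^{\alpha-1}w^3)=w^2\,\tilde O(h^\alpha/\delta)$. Comparison with (14) proves the lemma. ∎

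### B.4 Proof of Theorem 6

Put $\delta_*=2h^{1/2-\epsilon}$ and
$$
E(\delta)=\sup\{|D(s,t)|:\delta\le|s-t|\le1-\eta\}.
$$

**A polynomial bound.** Let $\delta\ge\delta_*$. Consider a square in $[0,1]^2$ of side $\sigma=\ell^3h/\delta$, on which $\delta/2\le|s-t|\le1-\eta/2$. Suppose that $D$ is within $e_0$ of a polynomial of degree less than $\alpha$ in each variable. Then
$$
|D|\le Ce_0+\tilde O(h^\alpha/\delta)\quad\text{on the square}.\tag{17}
$$
Indeed, Lemma 13 supplies an $O(\sigma/\ell)$-net of points where $|D|=\tilde O(h^\alpha/\delta)$. By Markov's polynomial inequality, the supremum of the polynomial on the square is at most twice its supremum on this net.

Taylor's theorem and (17) give $E(1/100)=\tilde O(h^\alpha)$.

**Moving towards the diagonal.** Let $\max(h^\epsilon\delta,\delta_*)\le\delta'\le\delta\le1/100$. Take a square $S\times T$ of side $\sigma=\ell^3h/\delta'=o(\delta')$ containing a point with $\delta'\le|s-t|\le\delta$. Let $P_S$ and $P_T$ denote interpolation in the respective variables at $\alpha$ equally spaced nodes.

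For $s\in S$, the function $t\mapsto(1-P_S)D(s,t)$ has $\alpha$th derivative $O(\sigma^\alpha)$. It is bounded by $CE(\delta)$ on an interval of length $\delta$ at distance $\delta$ from $S$. Polynomial extrapolation from that interval to $T$ gives
$$
|(1-P_S)D|\le CE(\delta)+C(\sigma\delta)^\alpha\quad\text{on }S\times T .
$$
The same bound holds for $(1-P_T)D$, and hence for
$$
D-P_SP_TD=(1-P_S)D+P_S(1-P_T)D.
$$
Since $\sigma\delta\le\ell^3h^{1-\epsilon}$, equation (17) yields
$$
E(\delta')\le CE(\delta)+\tilde O(h^{\alpha-\alpha\epsilon}/\delta').
$$
At most $1/\epsilon$ iterations give $E(\delta)=\tilde O(h^{\alpha-\alpha\epsilon}/\delta)$ for every $\delta\in[\delta_*,1/100]$.

**The diagonal strip.** Let $|s-t|\le\delta_*$. By reflection, assume $s\le1/2$. Let $P_1$ interpolate the first variable at $\alpha$ equally spaced nodes in $s+[2\delta_*,3\delta_*]$. Let $P_2$ interpolate the second at such nodes in $s+[4\delta_*,5\delta_*]$. Mixed smoothness gives
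$$
(1-P_1)(1-P_2)D(s,t)=O(\delta_*^{2\alpha}).
$$
Apart from $D(s,t)$, every term in the expansion is $O\{E(\delta_*)\}$. Combining the three regions,
$$
|D(s,t)|\le\frac{\tilde O(h^{\alpha-2\alpha\epsilon})}{|s-t|+\delta_*},\qquad|s-t|\le1-\eta .
$$
Since $\delta_*\ge L^{-1/2}$ and $\epsilon$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Theorem 7

A protocol in $\Pi_\eta$ has $q\le1/\eta$ times $b_1,\dots,b_q$. Its latent covariance matrix is at most $qI$ and its noise covariance is at least $\eta I$. Hence $|Q_B|\le q/(q+\eta)<1$, and $C_g$ is Lipschitz on this range. The numerators in (1) under $K$ and $\tilde K$ therefore differ by at most
$$
C\max_{i\ne j}|D(b_i,b_j)|+C\max_i\int_0^1|D(b_i,t)|\,dt .
$$
By Theorem 6, this is $O(L^{-\alpha+\epsilon})$ for every $\epsilon>0$.

The denominators differ by $O(e^{-L})$, by (10) at zero. They are bounded below because
$$
\operatorname{Cov}(\Theta,v_0\cdot Y)=\phi(c)\int v_0\cdot m\,dt\ge\phi(c)\kappa.
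$$
Thus $\mathsf d(K,\tilde K)\le e^{-L}$ implies a uniform value error $O(L^{-\alpha+\epsilon})$.

For entire $F$, the mean-value inequality on unit balls gives
$$
\|F\|_*\le C\int_{\mathbb C^d}e^{-C_0|z|^2/2}|F(z)|\,dz.
$$
Also, $\mathbb E|\hat T_j(z)-T_j(z)|\le n^{-1/2}e^{C_0|z|^2/4}$. Hence $\mathbb E\|\hat T_j-T_j\|_*\le Cn^{-1/2}$. The weighted functions $e^{-C_0|z|^2}T_j(z)$ vanish at infinity, so they lie in a separable space and $\hat K$ is well defined.

By the triangle inequality, $\mathbb E\,\mathsf d(\hat K,K)\le Cn^{-1/2}$. Thus $\mathsf d(\hat K,K)\le n^{-1/4}$ outside an event of probability $Cn^{-1/4}$. Take $L=(\log n)/4$, and use that values lie in $[0,1]$. The regret of an empirical maximiser is at most twice the uniform error. ∎

## Appendix C. Proof of the Lower Bound

### C.1 Two Kernels in the Class

Let $\mathcal X$ consist of $b-b'$ and all differences $\tau_i-b$ and $\tau_i-b'$. Put $\theta=\frac12\min_{x\in\mathcal X}\langle x\rangle>0$. For any positive integer $N_0$, Dirichlet's approximation theorem gives a positive integer $q\le C$ with $\langle qN_0x\rangle\le\theta$ for all $x\in\mathcal X$. Then $N=qN_0+1$ satisfies
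$$
N\asymp N_0,\qquad\langle Nx\rangle\ge\theta\quad\text{for all }x\in\mathcal X.
$$
Fix a smooth 1-periodic function $\beta$ with $\beta(0)>0$, vanishing where $\langle x\rangle\ge\theta$, and with derivatives up to order $\alpha$ bounded by one. For $x\in\{b,b'\}$, define
$$
\gamma_x(t)=\frac\pi8+N^{-\alpha}\beta\{N(t-x)\},
$$
$$
z_x(t)=\big(\cos\gamma_x(t),\ \sin\gamma_x(t)\cos2\pi t,\ \sin\gamma_x(t)\sin2\pi t\big).
$$
Let $K_x$ be the kernel of $Z_x(t)=z_x(t)\cdot\xi$, where $\xi\sim\mathcal N(0,I_3)$. Condition (K1) holds with $M$ depending only on $\alpha$.

At every benchmark time, $\gamma_x(\tau_i)=\pi/8$. Hence $Y=H\xi+\varepsilon$ in both models, for one matrix $H$ that does not depend on $N$. Its rows are distinct points on a circle of latitude, so it has a left inverse $W$, and $Wm=z_x$. The first coordinate of $z_x$ gives (K2).

For (K3), lift any three times modulo one into an interval of length $2/3$. A nonzero trigonometric polynomial of degree one has at most two zeros per period. For constant $\gamma=\pi/8$, the determinant $\mathcal D$ of Appendix A.1 is therefore bounded away from zero on such triples. This persists for large $N$, since the perturbation is $O(N^{2-\alpha})$ in $C^2$. Thus
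$$
|\det\{z_x(s_1),z_x(s_2),z_x(t)\}|\ge C^{-1}\langle s_1-s_2\rangle\langle t-s_1\rangle\langle t-s_2\rangle .
$$
Normalising the bounded vector $W^\top\{z_x(s_1)\times z_x(s_2)\}/\langle s_1-s_2\rangle$ gives (K3).

### C.2 The Benchmark Laws Are Exponentially Close

Write $\xi=(\xi_0,\rho\cos2\pi\varphi,\rho\sin2\pi\varphi)$. Here $\varphi$ is uniform modulo one and independent of $(\xi_0,\rho)$, and
$$
Z_x(t)=\xi_0\cos\gamma_x(t)+\rho\sin\gamma_x(t)\cos2\pi(t-\varphi).
$$
Fix $(\xi_0,\rho)$. A change of time variable shows that the target $\Theta_b(\varphi)$ has period $1/N$ and that $\Theta_{b'}(\varphi)=\Theta_b(\varphi+b-b')$.

The conditional density $p(y\mid\varphi)$ of $Y$ is the same in both models. For a measurable $F$ with values in $[0,1]$, the difference between the two expectations of $F(Y,\Theta)$ is
$$
\mathbb E_{\xi_0,\rho}\int\!\!\int_0^1F\{y,\Theta_b(\varphi)\}\,\{p(y\mid\varphi)-p(y\mid\varphi-b+b')\}\,d\varphi\,dy .
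$$
Let $p_j(y)$ be the Fourier coefficients of $p(y\mid\cdot)$. Only nonzero multiples of $N$ contribute to this integral. The total variation distance is therefore at most $2\sum_{j\ne0}\mathbb E\int|p_{jN}(y)|\,dy$.

The density is entire in $\varphi$. For $0<\sigma\le1$, Gaussian integration gives
$$
\int|p(y\mid\varphi\pm i\sigma)|\,dy=\exp\{\tfrac12|R^{-1/2}H\operatorname{Im}\xi|^2\}\le e^{C\sigma^2\rho^2},
$$
where $\xi$ is evaluated at $\varphi\pm i\sigma$. The right side has finite expectation for a small fixed $\sigma$. Shifting the contour gives $\mathbb E\int|p_j|\,dy\le Ce^{-2\pi\sigma|j|}$. The laws of $n$ units are consequently within total variation distance
$$
Cn\,e^{-2\pi\sigma N}.\tag{18}
$$

### C.3 The Values Are Separated

The target has the same law in both models. Its variance converges to a positive limit as $N\to\infty$, because the unperturbed kernel is at least $\cos(\pi/4)$.

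For $x,y\in\{b,b'\}$,
$$
K_x(y,t)=\cos\gamma_x(y)\cos\gamma_x(t)+\sin\gamma_x(y)\sin\gamma_x(t)\cos2\pi(t-y).
$$
Its difference from the unperturbed kernel is
$$
-\tfrac{\sqrt2}4N^{-\alpha}\{1-\cos2\pi(t-y)\}\big[\beta\{N(y-x)\}+\beta\{N(t-x)\}\big]+O(N^{-2\alpha}).
$$
Let $r>0$ be the noise variance of the alternatives. The numerator in (1) for a measurement at $y$ is
$$
F(y;K_x)=\iint C_g\Big\{\frac{K_x(y,s)K_x(y,t)}{1+r}\Big\}\,ds\,dt .
$$
The arguments of $C_g$ lie in a compact subset of $(0,1)$, where $C_g$ is smooth and $C_g'>0$. Taylor expansion and averaging of the rapidly oscillating term give
$$
F(y;K_x)=F_0-c_1N^{-\alpha}\Big[\beta\{N(y-x)\}+\int_0^1\beta+o(1)\Big].
$$
By rotation invariance, $F_0$ and $c_1>0$ do not depend on $x$ or $y$. The first term in brackets is $\beta(0)$ if $y=x$ and zero otherwise.

The value of $B$ therefore differs between the two models by at least $N^{-\alpha}/C$. Moreover, $B'$ is better than $B$ by that order under $K_b$, and the ordering is reversed under $K_{b'}$.

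Choose $N\asymp\log n$ so that (18) is at most $1/2$. Every test between the two models then errs with probability at least $1/4$ under one of them. Apply this to the test that picks the model whose value is nearer to $\hat I$, and to the test given by the selected protocol. This proves both claims of Theorem 8. ∎

For $g(z)=z$ and $N\ge2$, the target equals $\xi_0\int_0^1\cos\gamma_x(t)\,dt$ in both models. The benchmark laws then coincide for a fixed large $N$, which proves the statement about mean targets in Section 4.2.
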